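# Identifiability of fully excited nonlinear networks: A short proof for the static acyclic case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Vizuete and Hendrickx on static additive networks in which every node is excited. The graph is known, acyclic and without isolated nodes, and the edge functions are analytic, not linear, and zero at the origin. The theorem states that the network is identifiable in this class exactly when every sink is measured. The original proof excludes a second solution through three lemmas based on periodicity. We solve for the unknowns instead: the derivative of the signal at a node is a quotient of two second derivatives of the signal at any of its out-neighbors. The proof uses only the chain rule and the fundamental theorem of calculus, gives explicit reconstruction formulas, and is unchanged if "analytic" is replaced by "twice continuously differentiable".

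## I. Introduction

A sensor in a network records the combined effect of all the interactions upstream of it. Identifiability asks which sensor locations allow these interactions to be told apart. For linear networks in which all nodes are excited, graph conditions were obtained in [1]. There, measuring the sinks of an acyclic graph may be insufficient, because contributions that travel along parallel paths are superposed.

Vizuete and Hendrickx [2, Theorem 1] showed that the sinks do suffice for static additive networks whose edge functions are analytic, not linear, and zero at the origin. Their proof moves from the sinks toward the sources. Its main step is to show that the input-output map of a node determines those of its in-neighbors. They compare two candidate maps, show that a discrepancy would give the derivative of an edge function a whole interval of periods, and derive a contradiction [2, Lemmas 3–5].

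The same authors later treated twice continuously differentiable functions and edges with memory [3]. That proof uses a node-removal lemma and a uniqueness lemma that again compares two candidate maps (we rely here on their restatement in [4, Lemmas 2 and 3]). The recent continuous-time version [5, Theorem 2] invokes [2, Lemma 4] at the corresponding step.

In this work, we replace that step by a formula. After one differentiation, the measured signal is a fixed profile translated by the unknown signal. The velocity of a translating profile is a quotient of two of its derivatives, so the unknown signal follows by integration.

The theorem is due to [2], and its extension to twice continuously differentiable functions to [3]. From [2] we also take the necessity argument, the backward traversal of the graph, and the isolation of an edge by varying, and differentiating in, the latest input of an in-neighbor. The velocity identity is classical, being the one-dimensional optical flow equation [6]. Related quotients of derivatives are used to extract weights of ReLU networks in [7] and in the identification algorithms of [5, Section V]. Our contribution is the observation that this identity settles the main step of the theorem by itself. The proof below uses no result from these references.

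## II. Problem formulation

### A. Model class

Let $G$ be a known directed acyclic graph on the nodes $1,\dots,n$, without multiple edges, and let $\mathcal N_i$ be the set of in-neighbors of $i$. A *source* has no in-neighbor and a *sink* has no out-neighbor. As is implicit in [2], we discard isolated nodes, which have no edge to identify. The model of [2] is

$$
y_i^k=u_i^{k-1}+\sum_{\ell\in\mathcal N_i}f_{i,\ell}\big(y_\ell^{k-1}\big),\tag{1}
$$

where $k$ denotes time, $f_{i,\ell}:\mathbb R\to\mathbb R$ is the function on the edge $\ell\to i$, and the input vectors $u^k\in\mathbb R^n$ are arbitrary.

Since $G$ is acyclic, repeated substitution in (1) terminates and gives

$$
y_i^k=u_i^{k-1}+F_i(u^{k-2},u^{k-3},\dots),
$$

where $F_i$ depends on finitely many variables and is zero if $i$ is a source. Split its argument into the latest input $w=u^{k-2}$ and the sequence of older inputs $v=(u^{k-3},u^{k-4},\dots)$. Then $y_\ell^{k-1}=w_\ell+F_\ell(v)$, and (1) reads

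$$
F_i(w,v)=\sum_{\ell\in\mathcal N_i}f_{i,\ell}\big(w_\ell+F_\ell(v)\big).\tag{2}
$$

### B. Identifiability

Following [2], to *measure* the node $i$ is to know the function $F_i$.

**Definition 1 (Identifiability).** A network with edge functions in a class $\mathcal F$ is *identifiable in* $\mathcal F$ if no other choice of edge functions from $\mathcal F$, on the same graph, gives the same $F_i$ at every measured node $i$.

**Definition 2 (Classes of functions).** The class $\mathcal F^2_{Z,NL}$ consists of the twice continuously differentiable functions $f:\mathbb R\to\mathbb R$ with $f(0)=0$ and $f''\not\equiv0$. The class $\mathcal F_{Z,NL}$ consists of its analytic members.

For an analytic function, $f''\not\equiv0$ means that some Taylor coefficient of degree at least two is nonzero, so $\mathcal F_{Z,NL}$ is the class of [2]. In either class, each $F_i$ is built from the edge functions by finitely many sums and compositions. Hence it is twice continuously differentiable and $F_i(0)=0$.

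### C. First result

**Proposition 1 (Unmeasured sinks).** A network with an unmeasured sink is identifiable in neither class.

*Proof.* Replace the function $f$ on one edge entering that sink by $2f$, which is a different function of the same class. The output of a sink does not enter the equation of any other node, so no measured function changes. ∎

## III. Directed acyclic graphs

The next result recovers an edge $j\to i$ and the function $F_j$ from $F_i$ alone. We write $e_j$ for the $j$-th unit vector of $\mathbb R^n$, and subscripts on $H$ denote partial derivatives.

**Proposition 2 (Reconstruction).** Let the edge functions belong to $\mathcal F^2_{Z,NL}$. Fix an edge $j\to i$ and an input sequence $v$, and set

$$
H(x,t)=F_i(xe_j,\,tv),\qquad x,t\in\mathbb R .
$$

For each $t$ there is a point $x_t$ with $H_{xx}(x_t,t)\neq0$, and for any choice of such points,

$$
f_{i,j}(x)=H(x,0),\qquad F_j(v)=\int_0^1\frac{H_{xt}(x_t,t)}{H_{xx}(x_t,t)}\,dt .\tag{3}
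$$

*Proof.* Put $f=f_{i,j}$ and $g(t)=F_j(tv)$. Only the term $\ell=j$ of (2) involves $x$, so

$$
H(x,t)=f\big(x+g(t)\big)+r(t),\qquad r(t)=\sum_{\ell\in\mathcal N_i\setminus\{j\}}f_{i,\ell}\big(F_\ell(tv)\big).
$$

Since $g(0)=r(0)=0$, we get $H(x,0)=f(x)$. By the chain rule,

$$
H_{xx}=f''\big(x+g(t)\big),\qquad H_{xt}=g'(t)\,H_{xx}.\tag{4}
$$

As $f''\not\equiv0$, the first identity shows that $x_t$ exists. By the second, the integrand in (3) equals $g'(t)$, whichever $x_t$ is chosen. Its integral is $g(1)-g(0)=F_j(v)$. ∎

**Theorem 1 (Vizuete and Hendrickx [2], [3]).** Let $\mathcal F$ be $\mathcal F_{Z,NL}$ or $\mathcal F^2_{Z,NL}$. A network (1) with edge functions in $\mathcal F$, on a directed acyclic graph without isolated nodes, is identifiable in $\mathcal F$ exactly when every sink is measured.

*Proof.* Necessity is Proposition 1. For sufficiency, the right-hand sides of (3) involve only $F_i$, so $F_i$ determines $f_{i,j}$ and $F_j$ for every edge $j\to i$. Since $G$ is finite and acyclic, each edge lies on a path ending at a sink. Starting from this measured sink and applying (3) backward along the path determines the function on that edge. ∎

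**Remark 1 (Comparison with the original proof).** The expression for $H$ and its value at $t=0$ play the role of Lemmas 1 and 2 of [2]. The proof in [2] then needs three further statements, which make up its appendix:

1. An analytic function with an interval of periods is constant (Lemma 3, proved by the principle of isolated zeros).
2. Two analytic shifts that vanish at the origin and have the same effect on a nonconstant analytic function are equal (Lemma 4, proved from Lemma 3 and the intermediate value theorem).
3. The same holds term by term in a sum of functions that are not linear (Lemma 5, proved by applying Lemma 4 to their derivatives).

The single line (4) replaces all three. Periods never arise because the factor $f''(x+g(t))$ cancels in the quotient, so we never have to deduce the argument of a function from its value.

**Example 1 (Parallel paths).** Consider the graph of [2, Example 3], with edges $1\to2$, $1\to3$, $2\to4$ and $3\to4$, and measure node 4. Take $(i,j)=(4,2)$ and let $v$ consist of the single nonzero input $u_1^{k-3}=1$. Then

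$$
H(x,t)=f_{4,2}\big(x+f_{2,1}(t)\big)+f_{4,3}\big(f_{3,1}(t)\big).
$$

Differentiation in $x$ removes the path through node 3, and $H_{xt}/H_{xx}=f_{2,1}'(t)$ wherever $H_{xx}\neq0$. A periodic choice such as $f_{4,2}=\sin$ needs no special treatment. If instead we allow the linear functions $f_{4,2}(x)=f_{4,3}(x)=x$, the denominator vanishes identically, and the measurement determines $f_{2,1}$ and $f_{3,1}$ only through their sum.

## IV. Conclusions and future work

For fully excited static additive networks on acyclic graphs, with twice continuously differentiable edge functions that are not linear and vanish at the origin, identifiability from the sinks follows from the identity $H_{xt}=g'H_{xx}$. Each hypothesis has a visible role. Full excitation supplies the variable $x$, nonlinearity supplies a nonzero denominator, and $f(0)=0$ fixes the additive constants.

The formulas (3) require exact knowledge of the measured functions. Since each step involves second derivatives and a division, a natural next question is how measurement errors grow along a path. We have not addressed this here.
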